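# The travelling salesman problem with positional consistency and a fixed number of routes: Approximation schemes in doubling metrics and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Consistent Travelling Salesman Problem* with positional consistency constraints (CTSP), $m$ routes serve prescribed sets of clients without idle time, and a client shared by several routes occupies the same position in all of them. We study the approximability of this problem for fixed $m$ and symmetric metric costs. We also allow a task to last several time slots, and write $N$ for the total duration of the tasks.

We give a randomised quasi-polynomial-time approximation scheme for metrics of bounded doubling dimension, with the consistency constraints satisfied exactly. It covers the original problem, in which every task takes one slot. It also covers arbitrary durations when the sets of routes that share tasks form a laminar family, which is always the case for two routes.

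For laminar instances in the Euclidean plane we obtain matching bounds. For all fixed $m\ge2$ and $\varepsilon>0$, a $(1+\varepsilon)$-approximation can be computed in time $2^{O(\log^mN)}$. Under the Gap Exponential Time Hypothesis, time $2^{o(\log^mN)}$ is impossible for some $\varepsilon>0$. The ordinary Exponential Time Hypothesis already excludes a polynomial-time scheme for two routes. These planar lower bounds use tasks of unequal duration.

Finally, the assumption on the dimension cannot be dropped: the problem is APX-hard with two routes, one-slot tasks and metric costs in $\{0,1\}$.

**Keywords** Combinatorial optimisation · Travelling salesman problem · Positional consistency · Approximation schemes · Exponential Time Hypothesis

## 1 Introduction

Routes often cannot be planned one at a time. A client may expect service at the same hour on several days, or a task may need several workers at once. The surveys [Kovacs et al., 2014] and [Drexl, 2012] describe many such consistency and synchronisation requirements. Their common difficulty is that a local change to one route shifts its later visits, and this can make the other routes infeasible.

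Subramanyam and Gounaris ([Subramanyam and Gounaris, 2016]) gave exact methods for a consistent version of the *Travelling Salesman Problem* (TSP) in which the arrival times at a client must be close to each other. Gouveia, Paias and Ponte ([Gouveia et al., 2023]) introduced the positional version studied here, motivated by the schedules of doctors and nurses in a health centre. They compared compact formulations on instances with two to five routes, and later proposed a matheuristic ([Gouveia et al., 2025]). These methods come with no worst-case guarantee of finding a good solution quickly. We therefore ask how much harder it is to approximate a few exactly synchronised tours than a single tour.

A single tour is well understood. The TSP has a polynomial-time approximation scheme (PTAS) in the Euclidean plane ([Arora, 1998], [Mitchell, 1999]), and the optimal dependence on the accuracy is known under a standard hypothesis ([Kisfaludi-Bak et al., 2021]). In doubling metrics, the quasi-polynomial-time scheme (QPTAS) of [Talwar, 2004] was improved to a PTAS in [Bartal et al., 2016]. Planar graphs also admit a PTAS ([Klein, 2008]).

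Some interactions between tours are known to be tractable. There are planar PTASs for a fixed number of tours with a min-max objective ([Monroe and Mount, 2021]) and for two tours that may not cross ([Dross et al., 2022]). The QPTAS of [Das and Mathieu, 2015] for capacitated vehicle routing records, as we do, how many clients each piece of a tour serves, but there the counts are only bounded from above. If shared clients only need to appear in the same *order*, a constant factor is achievable for a fixed number of routes ([van Ee et al., 2018]). On the negative side, a single tour that must repeat a cyclic pattern of colours is APX-hard in the plane when the number of colours is unbounded ([Schibler et al., 2025]). We know of no approximation scheme for the CTSP, even with two routes.

In this paper the number $m$ of routes is fixed and the costs are symmetric and metric. An instance is *unit* if every task takes one time slot, as in [Gouveia et al., 2023]. It is *laminar* if, for any two clients, the sets of routes that visit them are nested or disjoint. In that case the durations are arbitrary. We write $N$ for the total duration of the tasks and prove the following.

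- Unit instances and laminar instances have a randomised QPTAS in metrics of bounded doubling dimension (Theorem 3.1).
- Laminar instances in the plane have a deterministic scheme with running time $2^{O(\log^mN)}$ for fixed $\varepsilon$ (Theorem 3.2).
- This running time is optimal for every $m\ge2$ under the Gap Exponential Time Hypothesis. Under the Exponential Time Hypothesis the exponent $m$ cannot be lowered, so there is no PTAS (Theorem 4.1).
- Unit instances with two routes are APX-hard on uniform metrics (Theorem 4.2). Unlike the TSP, the CTSP therefore has no PTAS on trees or planar graphs, unless P = NP.

Thus, for laminar instances in the plane, each additional route multiplies the logarithm of the best running time by $\log N$, starting from polynomial time at $m=1$. The planar lower bound needs tasks of unequal duration. We do not decide whether unit instances in the plane have a PTAS.

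In Section 2 we define the problem and illustrate the operation on which the algorithms rest. Section 3 presents the approximation schemes and Section 4 the lower bounds. Section 5 contains the conclusions.

## 2 Problem definition

We are given a depot and a set $V$ of $n$ clients, which we also call tasks. The costs $C_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Distinct clients may be at distance zero. Each client $i$ has a *type* $S_i$, the non-empty set of routes in $\{1,\dots,m\}$ that must visit it, and a positive integer *duration* $\tau_i$. Every route has at least one client. We let $N=\sum_i\tau_i$, and we let $T$ be the largest total duration of the clients of one route. Durations are regarded as written in unary.

A *solution* assigns an integer starting time $p_i$ to each client. For each route, the intervals $[p_i,p_i+\tau_i)$ of its clients must be disjoint, and their union must be a single interval contained in $[0,T]$. A shorter route may thus start late or finish early, but it is never idle between two tasks. Each route leaves the depot, visits its clients in order of time and returns. We minimise the total cost, and denote the optimum by OPT.

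An instance is *unit* if all $\tau_i=1$. This is the problem of [Gouveia et al., 2023], with metric costs. An instance is *laminar* if any two types are nested or disjoint. This includes every instance with two routes, as well as the configurations v1 to v4 tested in that paper. An instance is *admissible* if it is unit or laminar.

A laminar instance is always feasible. Fix an order for the clients of each type, and let every route serve its types from time 0 in decreasing order of cardinality. In each route of a type $S$, the clients of that type then follow precisely the clients whose types strictly contain $S$, so the routes agree on all starting times. We call this a *nested schedule*.

Both restrictions, fixed $m$ and admissibility, are there because feasibility is otherwise hard. If the routes are the vertices of a cubic graph and the clients are its edges, a solution of the unit instance is a 3-edge-colouring, whose existence is NP-complete to decide ([Holyer, 1981]). With three routes and arbitrary types and durations, feasibility contains the strongly NP-hard problem of scheduling multiprocessor tasks on three dedicated processors ([Hoogeveen et al., 1994]). To see this, pad each route with private one-slot tasks up to the deadline.

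Table 1 shows why the usual local modifications of a tour need care. Clients $c_1,c_2,c_3$ are shared. Reversing slots 2 and 3 in route 1 alone would make $c_2$ inconsistent. Reversing them in both routes is feasible, and it merges two stretches in which the routes work separately. Inside the merged stretch, each route can then be reordered independently of the other.

**Table 1:** Reversing slots 2 and 3 in both routes

| | Slot 1 | Slot 2 | Slot 3 | Slot 4 | Slot 5 | Slot 6 |
|---|---|---|---|---|---|---|
| Route 1, before | $c_1$ | $a_1$ | $c_2$ | $a_2$ | $a_3$ | $c_3$ |
| Route 2, before | $c_1$ | $b_1$ | $c_2$ | $b_2$ | $b_3$ | $c_3$ |
| Route 1, after | $c_1$ | $c_2$ | $a_1$ | $a_2$ | $a_3$ | $c_3$ |
| Route 2, after | $c_1$ | $c_2$ | $b_1$ | $b_2$ | $b_3$ | $c_3$ |

A metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius. Throughout, the constants hidden in $O(\cdot)$ may depend on $m$ and $d$. Running times omit a polynomial in the encoding length of the costs.

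## 3 Approximation schemes

Both schemes show that some near-optimal solution crosses every cluster of a hierarchical decomposition only a few times. Section 3.1 gives the common framework. Section 3.2 treats doubling metrics, and Section 3.3 obtains the sharp number of crossings in the plane.

### 3.1 Hierarchies, blocks and exchanges

Let $\Delta$ be the diameter of $V$, so that $\Delta\le\mathrm{OPT}$. If $\Delta=0$, all solutions have the same cost and we set $\Delta=1$. Put $\mu=\varepsilon\Delta/(mn^2)$.

In a doubling metric, number the clients and add $\mu|i-j|$ to each cost $C_{ij}$ between clients. The new metric is a subspace of the product of the old one with a line, so its dimension is still bounded. In the plane, move each client by $O(n\mu)$ so that the clients occupy distinct points of a grid of spacing $\mu$. In both cases the cost of every solution changes by $O(\varepsilon\Delta)$. After scaling, all distances between distinct clients lie between $1$ and $(n/\varepsilon)^{O(1)}$. We work with the modified instance.

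A *hierarchy* is a rooted tree with levels $0,\dots,L$, where $2\le L=O(\log(n/\varepsilon))$. Its nodes are sets of clients, called *clusters*. The root, at level $L$, is $V$. Each cluster above level 0 is partitioned by its $O(1)$ children, and the clusters at level 0 are singletons. A cluster at level $k$ has *size* $2^k$.

The *home* of a set $U$ of clients is the lowest cluster that contains it, and $h(U)$ is the size of that cluster. We put $u_{ij}=h(\{i,j\})$ for $i\ne j$, and $u_{ii}=0$. Then $u$ is an ultrametric.

An arc *crosses* a cluster if exactly one of its ends is in the cluster. Arcs of different routes are counted separately. The *width* of a set of arcs is the largest number of them that cross one cluster.

**Lemma 3.1.** *Given a hierarchy and $w\ge1$, one can find in time $N^{O(w)}$ a solution at least as cheap as every solution of width at most $w$, provided that such a solution exists.*

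*Proof.* Make the hierarchy binary by inserting unions of siblings. A solution of width $w$ crosses each of the resulting sets at most $w'=O(w)$ times.

A *timed arc* $(l,i,j,t)$ states that route $l$ goes from $i$ to $j$ at time $t\in\{0,\dots,T\}$, where each end is the depot or a client of that route. A *partial solution* for a set $B$ is a set of timed arcs, each with an end in $B$, with the following property. Every $j\in B$ has a time $p_j$ such that each route of $S_j$ enters $j$ exactly once, at time $p_j$, and leaves it exactly once, at time $p_j+\tau_j$. The *boundary* of a partial solution consists of its timed arcs that cross $B$.

For each $B$ and each of the $N^{O(w)}$ boundaries with at most $w'$ arcs, we store the cheapest partial solution found. Singletons are handled by enumeration. If $B$ has children $B_1$ and $B_2$, its partial solutions are exactly the unions of partial solutions for $B_1$ and $B_2$ whose boundaries agree on the arcs between the two sets. Hence the table can be filled from the bottom up.

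At the root we keep the boundaries in which each route leaves the depot exactly once. Time increases strictly at every client, so there are no subtours and these entries are solutions. ∎

Consistency is a local condition in this recursion because each client has a single position, as in the node position formulations of [Gouveia et al., 2023]. The difficulty is to show that solutions of small width are nearly optimal.

For a non-empty set $G$ of routes, a *$G$-block* $X$ is a set of tasks with types contained in $G$, scheduled so that the tasks of every route of $G$ fill the same non-empty interval of time. We write $C(X)$ and $u(X)$ for the sums of $C$ and $u$ over the arcs between consecutive tasks of these routes. A *rearrangement* of $X$ is a $G$-block with the same tasks in which every route keeps its first and its last task.

A $G$-block is *split* by a set $A$, with $\emptyset\ne A\subsetneq G$, if each of its types is contained in $A$ or in $G\setminus A$. It then consists of an $A$-block and a $(G\setminus A)$-block, its *halves*, which can be rearranged independently.

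**Lemma 3.2.** *Every solution of an admissible instance can be cut into at most $2m$ blocks, leaving $O(1)$ arcs outside the blocks. Replacing each block by a rearrangement gives a solution with the same outside arcs.*

*Proof.* Cut at every time at which a route starts or finishes. Between two cuts the set of active routes is constant, so the tasks form a block. A task in progress at a cut, which cannot occur in a unit instance, is divided into parts with the same type and location. These parts lie in different blocks. A part that meets a cut is the first or last task of its routes in its block, so the parts remain adjacent after rearrangement. ∎

Reversing a $G$-block in time, or concatenating $G$-blocks, gives a $G$-block. Suppose that $X$ is a concatenation of $G$-blocks, and let $(Y,Z)$ and $(Y',Z')$ be two *junctions*, that is, pairs of consecutive members, in this order. The *exchange* at these junctions reverses everything from $Z$ to $Y'$. The result is a rearrangement of $X$.

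In each route the exchange is a 2-opt move, which replaces arcs $(y,z)$ and $(y',z')$ by $(y,y')$ and $(z,z')$. For every metric $\rho$ we have

$$\rho_{yy'}+\rho_{zz'}\le\rho_{yz}+\rho_{y'z'}+2\min\{\rho_{yy'},\rho_{zz'}\}.\tag{3.1}$$

### 3.2 Metrics of bounded doubling dimension

We use the random decomposition of [Talwar, 2004]. Up to the numbering of the levels, it is a hierarchy, sampled in polynomial time, with two properties. A cluster of size $s$ has diameter at most $s$. Two clients $i$ and $j$ lie in different clusters of size $s$ with probability $O(C_{ij}/s)$. Summing over the levels gives

$$\mathbb E[u_{ij}]=O(L)\,C_{ij}.\tag{3.2}$$

The next two lemmas hold for every outcome of this decomposition. The first shows that, although the routes may work far from each other, their separation can be charged to the arcs they use.

**Lemma 3.3.** *Every $G$-block $X$ of an admissible instance is a concatenation of $G$-blocks $X_1,\dots,X_r$, called phases, such that each phase is split or is a single task of type $G$, and*

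$$\sum_{j<r}h(X_j\cup X_{j+1})\le2u(X).$$

*Proof.* Cut $X$ at every time that is not interior to a task. A piece that contains a task of type $G$ consists of that task alone. Every other piece is split. Indeed, in a unit instance its tasks are simultaneous, so their types are disjoint. In a laminar instance we take $A$ to be a maximal type of the piece.

Now merge two consecutive pieces whenever their concatenation is split, until no such pair remains. The arcs of $X_jX_{j+1}$ then form a connected graph on its tasks, since otherwise the routes of one component would split it. As $u$ is an ultrametric, $h(X_j\cup X_{j+1})$ is the largest value of $u$ on these arcs. Each arc belongs to at most two of the blocks $X_jX_{j+1}$. ∎

**Lemma 3.4.** *Let $0<\eta\le1$. Every $G$-block $X$ of an admissible instance has a rearrangement of width $(L/\eta)^{O(1)}$ and cost at most $C(X)+\eta\,u(X)$.*

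*Proof.* We use induction on $|G|$. For $|G|=1$ no phase is split, and the argument below does not use the induction hypothesis.

Give each split phase a *label*, consisting of its home and a set $A$ that splits it. Give every other phase a label of its own. Put $\pi(Y,Z)=0$ if the phases $Y$ and $Z$ have the same label, and $\pi(Y,Z)=h(Y\cup Z)$ otherwise. The value of $\pi$ depends only on the two labels, and $\pi$ satisfies the ultrametric inequality.

Let $\theta=\eta/4$, $\eta'=\theta/(4m)$ and $\rho=C+\eta'u$. Among the sequences of phases obtainable by exchanges, choose one, $X^*$, that minimises

$$\Phi=\rho(X^*)+\theta\sum_{\text{junctions }(Y,Z)}\pi(Y,Z).$$

Comparing with the original sequence and using Lemma 3.3, we obtain

$$\Phi\le C(X)+(\eta'+2\theta)\,u(X)\le C(X)+\eta\,u(X).\tag{3.3}$$

Fix a cluster $B$ of size $s$. Let $\mathcal A$ be either the family of all phases contained in $B$, or the family of all phases with one given label whose home is $B$. An *entry* is a junction $(Y,Z)$ with $Y\notin\mathcal A$ and $Z\in\mathcal A$. Any two entries satisfy

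$$\pi(Z,Z')+s\le\min\{\pi(Y,Z),\pi(Y',Z')\}.$$

For the first family, this holds because $\pi(Z,Z')\le s$ and the minimum is at least $2s$. For the second, $\pi(Z,Z')=0$ and the minimum is at least $s$. The ultrametric inequality now gives $\pi(Y,Y')\le\max\{\pi(Y,Z),\pi(Y',Z')\}$. Therefore the exchange at the two entries lowers the sum of the $\pi$ values by at least $s$.

Let $z_l$ and $z'_l$ be the first tasks of route $l$ in $Z$ and $Z'$. They lie in $B$. By (3.1), the exchange raises $\rho$ by at most $2\sum_lC_{z_lz'_l}+2m\eta's$. The minimality of $\Phi$ implies

$$\sum_{l\in G}C_{z_lz'_l}\ge\theta s/4.$$

We can cover $B$ by $(1/\theta)^{O(1)}$ sets of diameter less than $\theta s/(4m)$. Two entries cannot use the same set for every route. Hence $\mathcal A$ has at most $R=(1/\theta)^{O(1)}$ entries.

A *run* is a maximal sequence of consecutive phases with the same label. Each label has at most $R+1$ runs. A run of split phases is itself split, and we apply the induction hypothesis, with $\eta'$, to both of its halves. The result is a rearrangement of $X$ with cost at most $C(X^*)+\eta'u(X^*)\le\Phi$. By (3.3), this is the required bound on the cost.

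It remains to count the arcs that cross a cluster $B$. Let $W'$ be the width bound for the halves. There are at most $L2^m(R+1)$ runs whose home is a strict ancestor of $B$. Each contributes at most $2W'+2m$ crossing arcs, including those at its two junctions. Every other run lies inside $B$ or is disjoint from it. The remaining crossing arcs therefore belong to junctions between a phase inside $B$ and a phase outside it, and there are at most $2R+1$ such junctions. The width is at most

$$L2^m(R+1)(2W'+2m)+m(2R+1).$$

The induction has at most $m$ steps, so this is $(L/\eta)^{O(1)}$. ∎

**Theorem 3.1.** *Fix $m$ and $d$. There is a randomised algorithm which, given $0<\varepsilon<1$ and an admissible instance with $m$ routes and doubling dimension at most $d$, runs in time $N^{(\log N/\varepsilon)^{O(1)}}$ and either correctly reports infeasibility or returns a solution of expected cost at most $(1+\varepsilon)\mathrm{OPT}$.*

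*Proof.* Cut an optimal solution by Lemma 3.2, and apply Lemma 3.4 to each block with $\eta=\varepsilon/L$. For every hierarchy this gives a solution of width $(L/\varepsilon)^{O(1)}$. By (3.2), its expected cost is $(1+O(\varepsilon))\mathrm{OPT}$. Lemma 3.1 finds a solution that is at least as cheap, and it finds none only if the instance is infeasible. Finally, divide $\varepsilon$ by a constant. ∎

### 3.3 Laminar instances in the Euclidean plane

We now reduce the width to $O(L^{m-1})$ for fixed $\varepsilon$. Let the clients be distinct integer points of $[0,2^{L-1})^2$. Following [Arora, 1998], choose a uniformly random *shift* $a\in\{0,\dots,2^{L-1}-1\}^2$. Take the square of side $2^L$ with lower left corner $-a-(1/2,\xi)$, and quarter it repeatedly down to unit squares. Here $\xi\in(0,1)$ is irrational, which only serves to keep arcs away from the corners.

The resulting squares are the *cells*. The non-empty cells form a hierarchy in which the size of a cell is its side length. The *rank* of a grid line is the largest $w\le2^{L-1}$ such that the line contains edges of cells of size $w$. A given line has rank at least $t$ with probability at most $1/t$.

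For a set $U$ of at least two clients, let $D(U)$ be the longer side of its bounding box. This box meets at most $2D(U)$ grid lines. If $h(U)>t$, one of them has rank greater than $t/2$. Consequently,

$$\Pr[h(U)>t]\le4D(U)/t,\qquad\mathbb E[h(U)]=O(L)\,D(U).\tag{3.4}$$

Fix $0<\delta<1$, and let $X$ be a block that does not depend on the shift. A rearrangement $X'$, chosen for each shift, is *cheap* if the expectation of $\max\{0,C(X')-C(X)\}$ is $O(\delta)\,C(X)$.

The first lemma is Arora's patching argument, in the form described in [Kisfaludi-Bak et al., 2021]. We include it because we need it for paths.

**Lemma 3.5.** *A block of one route that does not depend on the shift has a cheap rearrangement of width $O(1/\delta)$.*

*Proof.* The path $X$ crosses grid lines at most $\sqrt2\,C(X)$ times. On a line of rank $w$, link two consecutive crossing points if they lie on the same edge of a cell of size $w$ and are at most $\delta w$ apart. Two points at distance $t>0$ are linked with probability at most $\delta/t$. The expected total length of the links is therefore $O(\delta)\,C(X)$.

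Consider a maximal chain of linked points, possibly a single point. Cut the path at these points, and join the loose ends on each side of the line by a copy of the chain. Join the two copies across the line once if the number of points is odd, and twice otherwise. Then double parts of the copies so that all new vertices have even degree. This adds at most four times the length of the chain. After all chains are treated, the graph has an Euler trail from the first client to the last, and we visit the clients in that order.

Each edge of a cell $Q$ meets at most $1/\delta+1$ chains, and each chain is crossed at most twice. A line through the interior of $Q$ has rank smaller than the size of $Q$, so its chains do not cross the boundary of $Q$. Hence a copy of a chain can cross that boundary only at a corner, which happens $O(1)$ times. Shortcutting the trail does not increase the number of crossings. ∎

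**Lemma 3.6.** *Let $Q$ be a cell of size $w\ge2$. Consider connected straight-line graphs on clients, each with home $Q$, whose total length is $\Lambda$. Any subset of their clients can be ordered as a path of length $O(w+L\Lambda)$ and width $O(1)$.*

*Proof.* Each graph meets one of the two mid-lines of $Q$. Assign each client to a mid-line met by its graph, and to the side of that line on which the client lies. This gives four groups, which we traverse one after another. By symmetry, we consider the group above the horizontal mid-line.

Tile the upper half of $Q$ with the maximal cells that do not touch the mid-line, together with the unit cells that do. The distance from a tile to the mid-line is at most its size. Order the tiles by the abscissa of their left edge, taking higher tiles first in case of a tie. Order the clients within each tile by a depth-first traversal of its subcells. Each cell in the upper half either lies in a tile or is a union of consecutive tiles. Its clients are therefore consecutive, which bounds the width.

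The length of the path is $O(w)$ plus a constant times the total size of the occupied cells contained in tiles. Take such a cell, of size $s$, and a client of the group in it. The graph of that client reaches a point at distance at least $s$ from it. This point is on the mid-line if $s>1$, and is another client if $s=1$. So the graphs have length at least $s$ inside the cell and its eight neighbours. The occupied cells of one level therefore have total size $O(\Lambda)$, and there are at most $L$ levels. ∎

**Lemma 3.7.** *Let $X$ be a $G$-block of a laminar instance that does not depend on the shift, and let $g=|G|$. Then $X$ has a cheap rearrangement of width $W_g=O(L^{g-1}/\delta^{3g-2})$.*

*Proof.* We use induction on $g$, starting from Lemma 3.5. Let $g\ge2$. Every stretch of $X$ with no task of type $G$ is split by one of its maximal types. If $X$ has no task of type $G$, we apply induction to its halves. We do the same for the stretches before the first and after the last task of type $G$. We may therefore assume that $X$ begins and ends with such tasks.

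A *gap* is the stretch between two consecutive tasks of type $G$, which are its *ends*. A gap may be empty. For a gap $Y$, the cost $C(Y)$ includes the arcs to and from its ends. Its bounding box, its home, $D(Y)$ and $h(Y)$ also take the ends into account. The arcs of a gap form a connected graph, so $D(Y)\le C(Y)$.

**Step 1: merging similar gaps.** Let $X_1$ be a rearrangement that minimises $C(X_1)+\delta\sum_YD(Y)$, where the sum is over its non-empty gaps. It does not depend on the shift, and $C(X_1)\le(1+\delta)C(X)$.

A non-empty gap has *scale* $s$, a power of two, if $s\le D(Y)<2s$. Suppose that two gaps of scale $s$ have their first ends less than $\delta s/(4m)$ apart, and that corresponding sides of their bounding boxes are at most $s/4$ apart. Perform the exchange at the junctions following these two ends. As in Table 1, it merges the two gaps and creates one empty gap. By (3.1) the cost rises by less than $\delta s/2$, whereas $\sum_YD(Y)$ falls by at least $s/2$. This contradicts the choice of $X_1$. Hence

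$$\text{a square of side $s$ meets the boxes of $O(\delta^{-2})$ gaps of scale $s$.}\tag{3.5}$$

**Step 2: pooling gaps that are cut too high.** A non-empty gap of $X_1$ is *bad* if $h(Y)>LD(Y)/\delta$. A cell is *crowded* if it is the home of more than $L/\delta$ bad gaps. By (3.4), the expected total cost of the bad gaps is at most $(4\delta/L)\,C(X_1)$. The total size of the crowded cells is at most $(\delta/L)\sum_Yh(Y)$, whose expectation is $O(\delta)\,C(X_1)$.

For each crowded cell $Q$, empty all bad gaps with home $Q$. This does not increase the cost. Insert all their tasks into one of these gaps, as a nested schedule in which each type is ordered by Lemma 3.6. Every route of $G$ receives the same total duration, so we still have a $G$-block.

The resulting *pooled* gap has width $O(1)$. Its cost is $O(w+L\Lambda)$, where $w$ is the size of $Q$ and $\Lambda$ is the cost of the gaps that were emptied. By the two estimates above, all pooled gaps together have expected cost $O(\delta)\,C(X_1)$.

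**Step 3: induction.** Every other non-empty gap is a gap of $X_1$, so its halves do not depend on the shift. Replace them by the rearrangements given by the induction hypothesis. Each such gap then has width $O(W_{g-1})$. The increase in cost is at most the sum, over all gaps of $X_1$, of the positive parts of their increases. Its expectation is $O(\delta)\,C(X_1)$.

**Step 4: empty gaps.** Put $\eta=\delta/L$. Among the blocks obtainable by exchanges at empty gaps, choose one that minimises the cost plus $\eta\sum_Yh(Y)$, where the sum is now over the empty gaps. These exchanges only move or reverse the non-empty gaps, together with their ends. Before this step, each empty gap has the ends of its own gap of $X_1$. By (3.4), the initial value of the added term has expectation $O(\delta)\,C(X_1)$, and this value bounds the increase in cost.

Let two empty gaps $(y,z)$ and $(y',z')$ both enter a cell $Q$ of size $w$, at boundary points $x$ and $x'$. The exchange at these gaps raises the cost by at most $2m\|x-x'\|$. We have $u_{yz},u_{y'z'}\ge2w$, while $u_{zz'}\le w$ and $u_{yy'}\le\max\{u_{yz},u_{y'z'}\}$. So the added term falls by at least $\eta w$, and minimality gives $\|x-x'\|\ge\eta w/(2m)$. Thus $O(L/\delta)$ empty gaps enter $Q$. By symmetry, $O(L/\delta)$ leave it.

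**Step 5: counting the non-empty gaps.** Suppose that a non-empty gap has an arc that crosses a cell $Q$ of size $w$. Its box meets the boundary of $Q$, and its home is a strict ancestor of $Q$. There are four cases, the last three of which concern gaps that were not pooled.

- *The gap is pooled.* Each ancestor of $Q$ produced at most one pooled gap, so there are at most $L$ of these.
- *$D(Y)\ge w$.* By (3.5), each scale contributes $O(\delta^{-2})$ gaps, for a total of $O(L/\delta^2)$.
- *$D(Y)<w$ and the gap is not bad.* Since $h(Y)\ge2w$, its scale $s$ exceeds $\delta w/L$. The boundary of $Q$ is covered by $O(w/s)$ squares of side $s$. Summing (3.5) over these squares and scales gives $O(L/\delta^3)$ gaps.
- *$D(Y)<w$ and the gap is bad.* The gap lies in the union of $Q$ and its eight neighbours. Its home is the lowest common ancestor of $Q$ and one of them, and this cell is not crowded. There are at most $8L/\delta$ such gaps.

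Hence $W_g=O(L/\delta^3)\,W_{g-1}$. The cost bounds of Steps 1 to 4 show that the rearrangement is cheap. ∎

**Theorem 3.2.** *Fix $m$ and $\varepsilon>0$. For laminar instances with $m$ routes in the Euclidean plane, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $N^{O(\log^{m-1}n)}\le2^{O(\log^mN)}$, where the constants depend on $m$ and $\varepsilon$.*

*Proof.* Apply Lemma 3.2 to an optimal solution, and Lemma 3.7 to each block, with $\delta$ a small constant multiple of $\varepsilon$. For some shift, this gives a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ and width $O(L^{m-1}/\varepsilon^{3m})$. There are only $(n/\varepsilon)^{O(1)}$ shifts. Run Lemma 3.1 for each of them and return the best solution. As before, dividing $\varepsilon$ by a constant absorbs the initial rounding. ∎

## 4 Lower bounds

The *Exponential Time Hypothesis* (ETH), together with the sparsification lemma, implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ ([Impagliazzo et al., 2001]). Call a formula *$\gamma$-far* if every assignment violates at least $\gamma M$ of its clauses. *Gap-ETH* states that, for some $\gamma>0$, satisfiable 3-CNF formulas cannot be distinguished from $\gamma$-far ones in time $2^{o(M)}$ ([Dinur, 2016], [Manurangsi and Raghavendra, 2017]).

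Section 4.1 encodes logical choices as exact sums of durations. Section 4.2 embeds this encoding in the plane, and Section 4.3 uses it for unit instances. Deriving quasi-polynomial lower bounds from reductions of subexponential size is an established method; see [Aaronson et al., 2014]. The use of squares to make sums unambiguous goes back to [Behrend, 1946].

### 4.1 Encoding choices as exact sums

Consider a finite set of *requests*, each of which is *upper* or *lower*. Each request has its own non-empty set of *options*, and all options together are numbered $1,\dots,P$. Some pairs $(\alpha,\beta)$, consisting of an upper and a lower option, are declared *conflicts*. The requests have distinct *tags*. These are non-negative integer vectors of bounded dimension, with first coordinate 1 and entries at most $P^{O(1)}$.

The *target* of a request $e$ is the vector

$$t(e)=(P^3,P^3,P^3,P^3,P^3;\ \mathrm{tag}(e)).$$

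There are two kinds of *items*.

- Each conflict $(\alpha,\beta)$ gives an item with vector $(1,\alpha,\alpha^2,\beta,\beta^2;\ 0)$. We write $\Gamma(\alpha)$ for the set of these items that involve the option $\alpha$.
- Each option $\alpha$ of a request $e$ gives a *selector*, whose vector is $t(e)$ minus the sum of the vectors in $\Gamma(\alpha)$. This vector is non-negative because $|\Gamma(\alpha)|\le P$.

Let $J(\alpha)$ consist of $\Gamma(\alpha)$ and the selector of $\alpha$. For two distinct options, the sets $J(\alpha)$ and $J(\beta)$ are disjoint exactly when the options do not conflict.

**Lemma 4.1.** *A set of items has sum $t(e)$ if and only if it equals $J(\alpha)$ for some option $\alpha$ of $e$.*

*Proof.* Each such $J(\alpha)$ has sum $t(e)$ by construction. Conversely, take a set with this sum. By the tag coordinates, it contains exactly one selector, and that selector belongs to an option $\alpha$ of $e$. Its other items have the same sum as $\Gamma(\alpha)$.

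Suppose that $\alpha$ is upper. The first three coordinates determine the sum of $(\alpha'-\alpha)^2$ over these items $(\alpha',\beta')$. This sum is zero for $\Gamma(\alpha)$, so all these items lie in $\Gamma(\alpha)$. By the first coordinate, they are all of $\Gamma(\alpha)$. If $\alpha$ is lower, use the first, fourth and fifth coordinates. ∎

Choose a base larger than every coordinate of the sum of all items and targets. Let $\mathrm{val}(v)$ be the integer whose digits in this base are the coordinates of $v$. These integers are at most $P^{O(1)}$. Sums of distinct items, or of distinct targets, produce no carries. Hence two such sums are equal as vectors whenever their values are equal.

### 4.2 The Euclidean plane

Fix $m\ge2$ and put $q=m-1$. Let $\varphi$ be a 3-CNF formula with $M$ clauses, where $M$ is large, and let $k$ be the smallest power of two with $k^m\ge2M$. We construct a laminar instance with $N=2^{O(k)}$.

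Divide the clauses into $k^q/2$ *groups* of at most $k$ clauses each. We may assume that each group is satisfiable, since this can be checked in time $2^{O(k)}$. Call a vector in $\{1,\dots,k\}^q$ *upper* if its last entry is at most $k/2$, and *lower* otherwise. Assign one upper and one lower vector to each group, using every vector once.

**Windows and nodes.** The only *window* of stage 1 is $[0,1]$. For $j<q$, cut each window of stage $j$ into $2^k$ equal parts. The leftmost fraction $1/k$ of each part is a window of stage $j+1$. The windows of stage $j$ thus have total length $k^{1-j}$.

A *node* $e$ of stage $j$ consists of an index $(i_1,\dots,i_j)\in\{1,\dots,k\}^j$ and an interval $I_e$, which is one of the $2^{i_j}$ equal parts of a window of stage $j$. Its *children* are the nodes of stage $j+1$ whose index extends that of $e$ and whose interval lies in $I_e$. The nodes of stage $q$ are the *leaves*. In each stage we have $\sum_e|I_e|=k$.

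**Targets.** The leaves are the requests of Section 4.1, and are upper or lower according to their index. The options of a leaf are the assignments to the variables of its group that satisfy the group. An option of an upper leaf $e$ conflicts with an option of a lower leaf $e'$ if $I_{e'}\subset I_e$ and the two assignments disagree on some variable.

Number the nodes. The tag of a leaf is $(1,a_1,a_1^2,\dots,a_q,a_q^2)$, where $a_j$ is the number of its ancestor in stage $j$ and $a_q$ is its own number. For any other node $e$, let $t(e)$ be the sum of the targets of the leaves below it. Applying the argument of Lemma 4.1 to the coordinates $(1,a_j,a_j^2)$ gives, for a node $e$ of stage $j<q$:

$$\text{the only set of stage-$(j+1)$ nodes with total target $t(e)$ is the set of children of $e$.}\tag{4.1}$$

**Curves.** Put $r_j=m-j+1$. We draw two kinds of curves.

- For each window $W$ of stage $j$ and each index $(i_1,\dots,i_j)$, there is a *row* $W\times\{2^{-i_j}|W|\}$, of type $\{1,\dots,r_j\}$. It is the row of every node with this index whose interval lies in $W$.
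- For each node $e$ of stage $j$, there is a *loop*, the boundary of the square $I_e\times[0,|I_e|]$, of type $\{1,\dots,r_j-1\}$. Its top side lies on the row of $e$.

Let $\Lambda$ be the sum, over all curves, of the length of the curve times the cardinality of its type. In each stage the rows have total length $k$ and the loops have total length $4k$. Hence $\Lambda\le5m^2k$.

Let $U=2^{O(k)}$ be a power of two that exceeds the total number of curves, nodes and items. The corners of the curves and the midpoints of the intervals have coordinates in $\omega\mathbb Z$, for some $\omega=2^{-O(k)}\le1$. Put $\sigma=\omega/U^2$. Number the curves, and translate the $i$th one by $(i\sigma,i\sigma)$. Parallel sides of different curves now lie on different lines, so any two curves share $O(1)$ points.

**Clients.** The depot is at the origin, and there are three kinds of clients.

- Each translated curve carries a *light* client, with the type of the curve and duration 1, at each of its points in $\sigma\mathbb Z^2$. Let $K$ be the number of light clients plus one.
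- Each node $e$ of stage $j$ has a *heavy* client of type $\{r_j\}$, placed at height $|I_e|$ above the midpoint of $I_e$. Its duration is $K\,\mathrm{val}(t(e))+\nu(e)$. Here $\nu(e)$ counts the light clients on the loop of $e$ and on the rows and loops of its proper descendants.
- Each item is a client of type $\{1\}$, whose duration is $K$ times the value of its vector. It lies on the horizontal axis at the midpoint of $I_e$, where $e$ is the leaf of the selector or the lower leaf of the conflict.

Every type is a singleton or has the form $\{1,\dots,r\}$, so the instance is laminar. It has $N=2^{O(k)}$ and can be constructed in time $2^{O(k)}$.

**Lemma 4.2.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le\Lambda+O(1)$.*

*Proof.* A satisfying assignment gives each leaf an option $\alpha$, and the corresponding sets $J(\alpha)$ are disjoint.

For a window $W$ of stage $j$ and a prefix $(i_1,\dots,i_{j-1})$, routes $1,\dots,r_j$ serve the corresponding $k$ rows as follows. They traverse the rows in order of height, in alternating directions, and return to their starting point. The moves between rows and the return cost $O(|W|)$ in total.

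When the routes pass the heavy client of a node $e$, route $r_j$ serves it while the other routes go round the loop of $e$. If $e$ is a leaf, route 1 collects $J(\alpha)$ along the bottom side of the loop. Otherwise, these routes stop at the left end of each window of stage $j+1$ in $I_e$ and serve its rows recursively, with the index of $e$ as the prefix. By induction from the leaves, going round the loop takes exactly $K\,\mathrm{val}(t(e))+\nu(e)$ slots. The routes therefore meet again on the row at the same time.

Apply this procedure to $[0,1]$, starting at time 0. At the end, route 1 collects the unused items along the axis, at cost $O(1)$. In stage $j$ there are $k^{j-1}$ prefixes and the windows have total length $k^{1-j}$, so the moves between rows cost $O(1)$. The translations cause $O(U)$ jumps of length $O(U\sigma)$, which also cost $O(1)$. The remaining cost is at most $\Lambda$. ∎

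**Lemma 4.3.** *If $\varphi$ is $\gamma$-far, then $\mathrm{OPT}\ge\Lambda+\gamma k/2^{m+3}-O(1)$.*

*Proof.* Fix a solution. A node $e$ of stage $j$ is *isolated* if its heavy client is immediately preceded and followed by light clients in route $r_j$.

These two light clients also belong to route $r_j-1$. That route must fill the time between them exactly, using clients that are not in route $r_j$. Such clients are either light clients of type $\{1,\dots,r_j-1\}$, or else heavy clients of stage $j+1$ if $j<q$, and items if $j=q$. The unit durations and the terms $\nu$ in this sum count distinct light clients, so together they are less than $K$. Dividing by $K$ and rounding down shows that the vectors of the other clients sum to $t(e)$.

If $e$ is not a leaf, (4.1) shows that these clients are the heavy clients of its children. If $e$ is a leaf, Lemma 4.1 shows that they form a set $J(\alpha)$, and we say that $e$ *chooses* $\alpha$. Each item is served once, so chosen options never conflict.

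Call a node *faulty* if it is not isolated and it either belongs to stage 1 or has an isolated parent. Let $F$ be the sum of $|I_e|$ over the faulty nodes. We first bound the cost in terms of $F$, and then bound $F$ from below.

In its route, the heavy client of a faulty node $e$ is adjacent to the heavy client of a sibling or, in stage 1, possibly to the depot. Here all nodes of stage 1 count as siblings. Two siblings with intervals of equal length have midpoints at least $|I_e|$ apart. If the lengths differ, their heights differ by at least $|I_e|/2$. The depot is at distance at least $|I_e|$. Each arc has two ends, so these arcs have total length at least $F/4$. None of them enters a light client.

All locations lie in $\sigma\mathbb Z^2$, and all but $O(U^2)$ of the light clients are alone at their location. Every route of such a client enters it by an arc of length at least $\sigma$. A curve of length $\lambda$ carries at least $\lambda/\sigma$ light clients. The cost of the solution is therefore at least

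$$\Lambda-O(U^2\sigma)+F/4=\Lambda-O(1)+F/4.\tag{4.2}$$

Now choose a uniformly random point $z$ in the union of the windows of stage $q$. Almost surely, each index in $\{1,\dots,k\}^q$ has exactly one leaf whose interval contains $z$. For a node $e$ of stage $j$, the event $z\in I_e$ has probability $k^{j-1}|I_e|$. When it occurs, $k^{q-j}$ of these leaves equal $e$ or descend from it. Hence, for some $z$, at most $k^{q-1}F$ of these leaves are faulty or have a faulty ancestor. All the others are isolated.

Fix such a point $z$, and keep the groups for which both leaves over $z$ are isolated. The interval of every lower leaf over $z$ is contained in that of every upper leaf over $z$. So the upper choice of each kept group agrees with the lower choice of every kept group. In particular, the two choices of one group are equal. It follows that the choices of all kept groups extend to a single assignment.

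This assignment violates at most $k\cdot k^{q-1}F$ clauses, so $k^{m-1}F\ge\gamma M$. By the choice of $k$ we have $M>k^m/2^{m+1}$. Therefore $F\ge\gamma k/2^{m+1}$, and (4.2) completes the proof. ∎

**Theorem 4.1.** *Fix $m\ge2$, and consider laminar instances with $m$ routes and arbitrary durations in the Euclidean plane.*

*(i) Under Gap-ETH, there is $\varepsilon>0$ such that no $(1+\varepsilon)$-approximation algorithm runs in time $2^{o(\log^mN)}$.*

*(ii) Under ETH, there is $\varepsilon>0$ such that no $(1+\varepsilon)$-approximation algorithm runs in time $2^{O(\log^{m-c}N)}$, for any $c>0$. In particular, there is no PTAS, even with durations in unary.*

*Proof.* Let $\varepsilon=\gamma/(m^22^{m+7})$. Since $\Lambda\le5m^2k$, Lemmas 4.2 and 4.3 show that a $(1+\varepsilon)$-approximation distinguishes satisfiable formulas from $\gamma$-far ones when $M$ is large. We have $\log N=O(k)=O(M^{1/m})$, and the construction takes time $2^{o(M)}$. This proves (i).

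For (ii) we use the PCP theorem of [Dinur, 2007]. For an absolute constant $\gamma>0$, it transforms, in polynomial time, a 3-CNF formula with $M_0$ clauses into one with $M=M_0(\log M_0)^{O(1)}$ clauses. The new formula is satisfiable if the original is, and $\gamma$-far otherwise. We may assume $c\le1$. An algorithm as in (ii) would then decide the original formula in time $2^{O(M^{1-c/m})}=2^{o(M_0)}$. ∎

### 4.3 Unit instances in uniform metrics

We return to the original problem. Suppose that the clients are placed in *rooms*, and that the cost is 0 within a room and 1 between different rooms. The objective then counts changes of room.

**Theorem 4.2.** *There is $\varepsilon>0$ such that it is NP-hard to approximate the CTSP within a factor $1+\varepsilon$ on unit instances with two routes and metric costs in $\{0,1\}$.*

*Proof.* For some $\gamma>0$, it is NP-hard to distinguish satisfiable from $\gamma$-far 3-CNF formulas in which every variable occurs in five clauses ([Feige, 1998]). Given such a formula with $M$ clauses, create one upper and one lower request for each clause, so that there are $b=2M$ requests. The options of a request are the satisfying assignments of its clause. An upper and a lower option conflict if they disagree on a variable. The tag of the $i$th request is $(1,i)$. Section 4.1 gives $O(M)$ items, with polynomially bounded values.

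Put $K=2b+1$. The depot has a room of its own, and the other rooms are as follows.

- Each request $e$ has a room with $K\,\mathrm{val}(t(e))+2$ clients of type $\{2\}$.
- Each item with vector $v$ has a room with $K\,\mathrm{val}(v)$ clients of type $\{1\}$.
- There are $2b$ *separator* rooms, each with one shared client and one client of type $\{1\}$.

A *visit* is a maximal sequence of consecutive clients of one route in one room. The cost of a solution is its number of visits plus two. Let $\Lambda=O(M)$ be the cost obtained if each route visits each of its rooms once.

Suppose that the formula is satisfiable, and take the options given by a satisfying assignment. For each request $e$ in turn, with option $\alpha$, use two new separators, with shared clients $c,c'$ and private clients $a,a'$. Route 1 serves $c$, $a$, the rooms of $J(\alpha)$, $a'$ and $c'$. At the same time, route 2 serves $c$, the room of $e$ and $c'$. At the end, route 1 serves the remaining item rooms. This solution has cost $\Lambda$.

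Conversely, consider a solution of cost $\Lambda+x$. A *gap* is the time between two consecutive shared clients. In at least $2b-x$ separators, route 1 serves the two clients consecutively. With at most two exceptions, the private client of such a separator is the first or last task of route 1 in a gap. So there are at least $b-x/2-1$ non-empty gaps.

Each non-empty gap contains a visit to a request room, and there are at most $b+x$ such visits. The number of gaps with exactly one of them is therefore at least

$$2(b-x/2-1)-(b+x)=b-2x-2.$$

The request rooms and item rooms that are visited more than once receive at most $2x$ visits in total. Discard the gaps that contain one of these visits.

In each of the remaining gaps, of which there are at least $b-4x-2$, route 2 serves exactly the room of one request $e$. Route 1 serves whole item rooms and fewer than $K$ other clients. These items sum to $t(e)$, so by Lemma 4.1 they form a set $J(\alpha)$. The options obtained in this way do not conflict. For all but $4x+2$ clauses, both requests receive an option. As in Lemma 4.3, these options extend to a single assignment that satisfies those clauses.

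If the formula is $\gamma$-far, it follows that $x\ge(\gamma M-2)/4$. For large $M$ this is a constant fraction of $\Lambda$. ∎

The rooms can be taken to be the leaves of a star, so the theorem applies to trees and planar graphs. With a smaller $\varepsilon$, it also applies to any rooms whose mutual distances agree within a factor sufficiently close to 1.

Every family of metrics of unbounded doubling dimension contains arbitrarily large sets of this kind. Indeed, it contains arbitrarily large sets whose distances agree within a factor 4, and Ramsey's theorem reduces that factor. Whenever such sets can be generated in polynomial time, the CTSP is APX-hard on the family. In this sense, bounded doubling dimension is the exact condition for Theorem 3.1.

## 5 Conclusions

We studied the approximability of the CTSP with a fixed number of routes and symmetric metric costs. For unit and laminar instances in doubling metrics, exact consistency is compatible with arbitrarily good approximations in quasi-polynomial time. The reason is that the stretches in which the routes work separately can be merged at little cost, until only a few of them cross any cluster. Without a bound on the dimension, two routes and one-slot tasks already make the problem APX-hard.

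For laminar instances with durations in the plane, the time needed for a sufficiently accurate approximation is $2^{\Theta(\log^mN)}$ for every fixed $m\ge2$, assuming Gap-ETH. Both bounds reflect the same structure. A group of routes can separate at any of about $\log N$ scales, these separations can be nested $m-1$ times, and each of them carries about $\log N$ bits of timing information.

The main open question is whether unit instances in the plane have a PTAS. Our planar reduction does not apply to them, because a long task can no longer be kept in one piece. It would also be of interest to treat asymmetric costs, and to allow the positions of a shared client to differ by a given tolerance. Finally, the schemes presented here are not meant for computation. Their exchange operation preserves consistency, however, and may be worth testing as a neighbourhood in heuristics.

## References

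[Aaronson et al., 2014] Aaronson, S., Impagliazzo, R., and Moshkovitz, D. (2014). AM with multiple Merlins. In *Proceedings of CCC 2014*.

[Arora, 1998] Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782.

[Bartal et al., 2016] Bartal, Y., Gottlieb, L.-A., and Krauthgamer, R. (2016). The traveling salesman problem: Low-dimensionality implies a polynomial time approximation scheme. *SIAM Journal on Computing*, 45(4):1563–1581.

[Behrend, 1946] Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12):331–332.

[Das and Mathieu, 2015] Das, A. and Mathieu, C. (2015). A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. *Algorithmica*, 73(1):115–142.

[Dinur, 2007] Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), article 12.

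[Dinur, 2016] Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC report TR16-128.

[Drexl, 2012] Drexl, M. (2012). Synchronization in vehicle routing: A survey of VRPs with multiple synchronization constraints. *Transportation Science*, 46(3):297–316.

[Dross et al., 2022] Dross, F., Fleszar, K., Węgrzycki, K., and Zych-Pawlewicz, A. (2022). Gap-ETH-tight approximation schemes for red-green-blue separation and bicolored noncrossing Euclidean travelling salesman tours. arXiv:2209.08904.

[Feige, 1998] Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

[Gouveia et al., 2023] Gouveia, L., Paias, A., and Ponte, M. (2023). The travelling salesman problem with positional consistency constraints: An application to healthcare services. *European Journal of Operational Research*, 308(3):960–989.

[Gouveia et al., 2025] Gouveia, L., Paias, A., and Ponte, M. (2025). A matheuristic for the traveling salesman problem with positional consistency constraints. *International Transactions in Operational Research*, doi:10.1111/itor.70125.

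[Holyer, 1981] Holyer, I. (1981). The NP-completeness of edge-coloring. *SIAM Journal on Computing*, 10(4):718–720.

[Hoogeveen et al., 1994] Hoogeveen, J. A., van de Velde, S. L., and Veltman, B. (1994). Complexity of scheduling multiprocessor tasks with prespecified processor allocations. *Discrete Applied Mathematics*, 55(3):259–272.

[Impagliazzo et al., 2001] Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

[Kisfaludi-Bak et al., 2021] Kisfaludi-Bak, S., Nederlof, J., and Węgrzycki, K. (2021). A Gap-ETH-tight approximation scheme for Euclidean TSP. In *Proceedings of FOCS 2021*. arXiv:2011.03778.

[Klein, 2008] Klein, P. N. (2008). A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM Journal on Computing*, 37(6):1926–1952.

[Kovacs et al., 2014] Kovacs, A. A., Golden, B. L., Hartl, R. F., and Parragh, S. N. (2014). Vehicle routing problems in which consistency considerations are important: A survey. *Networks*, 64(3):192–213.

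[Manurangsi and Raghavendra, 2017] Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP 2017*.

[Mitchell, 1999] Mitchell, J. S. B. (1999). Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, k-MST, and related problems. *SIAM Journal on Computing*, 28(4):1298–1309.

[Monroe and Mount, 2021] Monroe, M. and Mount, D. M. (2021). A PTAS for the min-max Euclidean multiple TSP. arXiv:2112.04325.

[Schibler et al., 2025] Schibler, T., Suri, S., and Xue, J. (2025). Approximation and hardness of polychromatic TSP. arXiv:2507.04974.

[Subramanyam and Gounaris, 2016] Subramanyam, A. and Gounaris, C. E. (2016). A branch-and-cut framework for the consistent traveling salesman problem. *European Journal of Operational Research*, 248(2):384–395.

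[Talwar, 2004] Talwar, K. (2004). Bypassing the embedding: Algorithms for low dimensional metrics. In *Proceedings of STOC 2004*, pages 281–290.

[van Ee et al., 2018] van Ee, M., van Iersel, L., Janssen, T., and Sitters, R. (2018). A priori TSP in the scenario model. *Discrete Applied Mathematics*, 250:331–341.
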